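# WHEN SPARSE ROUTING REMOVES HIDDEN JOINT MODES: CROSS-EXPERT GEOMETRY OF TOP-k LAYERS WITH GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioning each expert of a mixture-of-experts layer separately ignores the curvature between experts. That curvature can create slow directions and saddles that no single expert reveals. We study when it does so in one top-$k$ layer with Gaussian inputs, squared loss, and softmax gates normalized over the selected experts. Throughout, $k$ is fixed and the number $N$ of experts is large.

First, let the router have separated unit rows and bounded spectral norm, and let the experts be smooth two-layer networks with arbitrary weights of bounded spectral norm. We prove that the entire cross-expert curvature equals an explicit positive semidefinite form, up to a polynomially small error. With vanishing damping, expert-wise preconditioning therefore leaves a condition number of at most $k+o(1)$.

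Second, we locate where this behavior ends. For an orthonormal router and polynomial experts of degree $\alpha\log N$, the smallest normalized curvature tends to $1$ if $\alpha<1/2$ and to $0$ if $\alpha>1/2$. Above the threshold there are at least order $N^2$ slow directions.

Third, when the neural experts have large, nearly orthogonal outputs of nearly equal norm, the damped expert–router coupling is at most $\sqrt{1-1/k}+o(1)$, apart from one router direction.

## 1 INTRODUCTION

A sparse mixture-of-experts (MoE) layer sends each input to $k$ of $N$ experts and averages their outputs with learned gates (Shazeer et al., 2017). Practical optimizers precondition the experts separately. Yet experts that process the same input can cancel one another's updates, so a joint direction may be nearly flat even when every expert block is well conditioned.

Anonymous (2027) calls such directions hidden joint modes. That paper shows how cross-group curvature slows local convergence and creates coupled saddles. It also proposes CoPEN, which corrects the update using a few directions per group. Its motivating question is which interactions matter when the participating groups depend on the input. Its theory takes the Hessian as given, so it does not say what curvature routing actually produces.

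The participation pattern alone cannot answer this question. It bounds the largest normalized curvature by $k$, but gives no positive lower bound. Unrestricted experts can cancel on every input.

The missing ingredient is that an expert can cancel its partners only if it can tell who they are. With many experts, that information sits in a few extreme router scores, which a smooth expert detects poorly. What remains is an interaction with the average expert. We show that this interaction can only add curvature.

All results concern one layer with Gaussian inputs, squared loss, fixed $k$, and large $N$.

- **The cross-expert curvature.** For routers and smooth two-layer experts satisfying the bounds of Section 3.2, we compute all expert–expert blocks up to a small error in operator norm. The result is uniform in the widths and weights, and includes identical experts. Up to that error, it excludes both slow modes and coupled saddles among experts.
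- **A sharp threshold.** For an orthonormal router and polynomial experts, hidden slow modes appear at degree $\frac12\log N$. Below it, the condition number tends to $k$. Above it, the condition number grows polynomially, even after a correction with a bounded number of directions per expert.
- **The expert–router coupling.** Under a diversity condition, and apart from one router direction, at least a $1/k$ fraction of the curvature of a router update survives any response by the experts, up to a small error.

## 2 RELATED WORK

**Curvature of MoE models.** Anonymous (2027) expresses local contraction through the normalized Hessian and measures pairwise couplings in a small, densely routed model. Luo et al. (2026) assume a Gauss–Newton matrix that is block diagonal between gates and experts, and test the assumption empirically. Ahrac et al. (2026) study alignment between router and expert weights, and Vankadara et al. (2026) study scaling limits. Nguyen et al. (2024) give estimation rates for top-$k$ mixtures with a fixed number of experts. We know of no earlier lower bound on the normalized curvature of a top-$k$ layer that is uniform in the number, width, and weights of its experts.

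**Block structure and preconditioning.** Block approximations underlie K-FAC (Martens & Grosse, 2015), and Abreu et al. (2026) find layerwise curvature competitive with the full Gauss–Newton matrix. Theoretical support comes largely from random networks (Amari et al., 2018; Zhang, 2026). Amari et al. point out that small off-diagonal entries do not imply a good approximation of the inverse. Our estimates hold for every direction at once, as preconditioning requires. The elementary upper bound $k$ is the partial-separability bound of parallel coordinate descent (Richtárik & Takáč, 2016).

**Proof techniques.** Our planting argument follows the idea of the Mecke formula (Last & Penrose, 2017). Its treatment of correlated scores uses the asymptotic independence of Gaussian extremes (Berman, 1964). The threshold proof uses hypercontractivity (Nelson, 1973) and coordinate resampling (Efron & Stein, 1981). The router argument isolates a second-order term as in the decomposition of Hoeffding (1948).

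## 3 PROBLEM DEFINITION

### 3.1 Routed layers and cross-expert curvature

Fix $k\ge2$. Let $x\sim\mathcal N(0,I_n)$, and let the router $W$ have rows $w_1,\dots,w_N$. The scores are $s_e=w_e\cdot x$. Write $t_1(x)\ge t_2(x)\ge\cdots$ for their ordered values and $S(x)$ for the indices of the $k$ largest. The layer is

$$f(x)=\sum_e\pi_e(x)F_e(x),\qquad \pi_e=\frac{\mathbf 1\{e\in S\}\,e^{\beta s_e}}{\sum_{j\in S}e^{\beta s_j}},\qquad \beta\ge0.\tag{1}$$

The loss is $\frac12\mathbb E|f(x)-y|^2$ for any square-integrable target $y$. Fixed task weights can be absorbed into the output coordinates.

A parameter direction $\Delta_e$ changes $F_e$ to first order by a function $u_e$. The Gauss–Newton form and its expert-wise diagonal are

$$G(u)=\mathbb E\Big|\sum_e\pi_eu_e\Big|^2,\qquad D(u)=\sum_e\mathbb E\,\pi_e^2|u_e|^2.\tag{2}$$

The *normalized curvatures* are the eigenvalues of $G$ relative to $D$. Cauchy–Schwarz gives $0\le G\le kD$.

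Since $f$ is linear in the expert outputs, $G-D$ is also exactly the cross-expert part of the loss Hessian. This holds at every parameter value and for every target.

### 3.2 Routers and experts

Fix $R\ge2$. Matrix norms are spectral unless marked otherwise.

**Assumption 1 (Router).** We have $|w_e|=1$, $\|W\|\le R$, $w_e\cdot w_j\le1-1/R$ for $e\ne j$, and $\beta\le R$.

Some separation is necessary. Two identical experts with identical router rows cancel exactly when they are always selected together.

**Assumption 2 (Experts).** We have $F_e(x)=B_e\phi(A_ex+b_e)+b_e'$ with $\phi\in C^2$, and each of $\|A_e\|$, $\|B_e\|$, $\|\phi'\|_\infty$, $\|\phi''\|_\infty$ is at most $R$.

This covers GELU, SiLU, and tanh, with no restriction on widths or biases. Let $|\Delta_e|$ be the Euclidean norm of all parameter changes of expert $e$, and set

$$\|\Delta\|_N^2=\frac1N\sum_e|\Delta_e|^2.$$

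The factor $1/N$ matches the scale of $D$, since an average expert sees a fraction $k/N$ of the inputs.

## 4 HOW ROUTING SHAPES PARAMETER COUPLING

### 4.1 Can experts create slow or unstable joint directions?

Let $\gamma$ be the standard normal law on $\mathbb R$. The input with score $e$ reset to $\xi$ is

$$x^{e,\xi}=x+(\xi-s_e)w_e.$$

Define the *pooled response* $U(x,\xi)=\sum_eu_e(x^{e,\xi})$. With $Z(x)=\sum_{i\le k-2}e^{\beta t_i(x)}$, set

$$Q(u)=\mathbb E\int_0^\infty re^{-rZ(x)}\left|\int_{t_{k-1}(x)}^\infty e^{\beta\xi-re^{\beta\xi}}\,U(x,\xi)\,\gamma(d\xi)\right|^2dr.\tag{3}$$

This form is nonnegative, and it depends on the experts only through their pooled response.

**Theorem 1 (Cross-expert curvature).** *Under Assumptions 1 and 2, there are $c>0$ and $N_0$, depending only on $k$ and $R$, such that for $N\ge N_0$ and every direction $\Delta$,*

$$|G(u)-D(u)-Q(u)|\le N^{-c}\big(D(u)+\|\Delta\|_N^2\big).\tag{4}$$

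*In particular, the Hessian $H$ of the loss in the expert parameters satisfies*

$$\Delta^\top H\Delta\ \ge\ \sum_e\Delta_e^\top H_{ee}\Delta_e-N^{-c}\big(D(u)+\|\Delta\|_N^2\big).\tag{5}$$

With two groups, normalized curvatures come in pairs $1\pm\sigma$, so every stiff mode has a slow counterpart. Theorem 1 shows that many sparsely routed groups behave differently. Their coupling is asymptotically one-sided.

By Eq. (5), if the expert blocks are positive definite with a margin exceeding the error, the joint expert Hessian is positive definite. Any direction of negative curvature must then move other parameters. The proof is in Appendices A.2 and A.3.

### 4.2 How expressive must experts be before slow directions appear?

The parameter norm in Eq. (4) limits how sharply an expert can respond to the scores. We now remove it and measure expressivity by polynomial degree. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme values of $G/D$ when each $u_e$ ranges over all vector-valued polynomials in $x$ of total degree at most $d$.

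**Theorem 2 (Threshold for hidden joint modes).** *Let the router rows be orthonormal. Fix $k\ge2$, $\beta\ge0$, and $\alpha>0$, and let $d=\lfloor\alpha\log N\rfloor$. In each case below there is $c>0$ such that the claim holds for all large $N$, uniformly in the input and output dimensions.*

*(a) If $\alpha<1/2$, then $\lambda_{\min}\ge1-N^{-c}$. Moreover, $\lambda_{\max}\to k$.*

*(b) If $\alpha>1/2$, then $G\le N^{-c}D$ on a subspace of dimension $\binom{N-1}{2}$.*

The constant has a simple meaning. A polynomial of degree $d$ can concentrate its Gaussian mass at scores up to about $2\sqrt d$. Selected experts have scores near $\sqrt{2\log N}$. These levels meet at $d=\frac12\log N$.

The slow modes in part (b) live on rare inputs where two scores are unusually high. There, each of the two experts can recognize the other. The proof is in Appendix A.4.

### 4.3 Can the experts undo a router update?

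Following Anonymous (2027), we hold the selected set fixed and differentiate the gates. Changing logit $e$ by $v_e\cdot x$ gives the joint form

$$G(u,v)=\mathbb E\Big|\sum_e\pi_e\big(u_e+(v_e\cdot x)(F_e-f)\big)\Big|^2.$$

We consider router directions satisfying

$$\sum_ev_e=0,\qquad \sum_ev_e\cdot w_e=0.\tag{6}$$

The first condition loses nothing, because a common shift of the logits leaves the gates unchanged. The second removes one direction, which corresponds to changing the temperature.

**Assumption 3 (Diversity).** There are an $R$-Lipschitz function $F_0$ and a scale $M\ge N^{1/R}$ such that $\widehat F_e=(F_e-F_0)/M$ satisfies

$$\big|\mathbb E\langle\widehat F_e,\widehat F_j\rangle-\mathbf 1\{e=j\}\big|\le N^{-1/R}\quad\text{for all }e,j.$$

**Theorem 3 (Expert–router coupling).** *Under Assumptions 1–3, there are $c>0$ and $N_0$, depending only on $k$ and $R$, such that for $N\ge N_0$, every $\Delta$, and every $v$ satisfying Eq. (6),*

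$$G(u,v)\ge\frac1k\,G(0,v)-N^{-c}\big(D(u)+\|\Delta\|_N^2+M^2\|v\|_N^2\big).\tag{7}$$

Normalization is responsible for this bound. Raising one gate lowers the gates of its partners, and no expert can reproduce that effect without identifying them. The proof is in Appendix A.5.

## 5 CONSEQUENCES FOR PRECONDITIONING

Let $c$ be the smaller of the constants in Theorems 1 and 3, and put $\lambda=N^{-c/2}$. A subscript $\lambda$ means that we add the damping $\lambda\|\Delta\|_N^2$. When the router is included, we also add $\lambda M^2\|v\|_N^2$.

**Corollary 4.** *For all large $N$, the following hold.*

*(a) Under Assumptions 1 and 2, $(1-\lambda)D_\lambda\le G_\lambda\le kD_\lambda$. All but a fraction $\sqrt\lambda$ of the damped normalized curvatures lie in $[1-\lambda,1+\sqrt\lambda]$.*

*(b) Add Assumption 3 and impose Eq. (6). The damped normalized coupling between the router and all experts is at most $\sqrt{1-1/k}+o(1)$. Preconditioning each expert and the router separately leaves a condition number below $4k^2$.*

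*(c) In the setting of Theorem 2(b), let $P$ be positive definite with $\operatorname{rank}(P-D)<\binom{N-1}{2}$. The condition number of $G$ relative to $P$ is at least a fixed positive power of $N$.*

Thus the expert-wise step of size $2/(k+1)$ contracts the damped quadratic model by a factor of at most $(k-1)/(k+1)+o(1)$. For polynomial experts below the threshold, parameterized by their coefficients with the router fixed, the same rate holds globally without damping.

In these regimes, a cross-expert correction can improve the condition number by a factor of at most about $k$. Above the threshold, adding a correction with a bounded number of directions per expert to $D$ cannot make it bounded.

## 6 CONCLUSION

For a top-$k$ layer with Gaussian inputs and many experts, routing constrains cross-group curvature strongly. Under our assumptions, smooth experts interact through a nonnegative pooled term, and diverse experts cannot fully undo a router update. For polynomial experts and an orthonormal router, hidden slow modes begin at degree $\frac12\log N$.

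The exponents in our error bounds are small, so the results give no numerical guarantee for layers with few experts. They also do not address interactions between layers or non-Gaussian inputs. In particular, they do not conflict with the gains that Anonymous (2027) reports for a deep model with eight experts per layer.

## A PROOFS

### A.1 Notation and standard facts

Write $\ell=\log N$, let $\Phi$ be the normal distribution function, and put $\bar\Phi=1-\Phi$. The notation $a\lesssim b$ means $a\le C\ell^Cb$, with $C$ depending only on the fixed parameters. The constant $c>0$ may decrease from line to line, and $N$ is always large. *Negligible* means smaller than every power of $1/N$. The norm $\|\cdot\|_p$ is the $L^p$ norm.

**(F1)** For a smooth Euclidean-valued function $y$ of a standard Gaussian vector and $p\ge2$,
$$\|y-\mathbb Ey\|_p\le C\sqrt p\,\big\|\|\nabla y\|_F\big\|_p.$$
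Scalar Lipschitz functions have dimension-free Gaussian concentration (Pisier, 1986).

**(F2)** A Euclidean-valued Gaussian polynomial of degree at most $d$ satisfies $\|y\|_p^2\le(p-1)^d\|y\|_2^2$ for $p\ge2$ (Nelson, 1973). Let $L_jy$ be $y$ minus its average over coordinate $j$. The Hermite expansion gives $\sum_j\|L_jy\|_2^2\le d\|y\|_2^2$.

**(F3)** If $0\le\omega\le1$, Hölder's inequality gives $\mathbb E\,\omega|\Lambda|\le C\|\Lambda\|_\ell\,(\mathbb E\omega+N^{-10})$.

**(F4)** For $Z\ge0$,
$$\frac{e^{\beta\xi}e^{\beta\xi'}}{(e^{\beta\xi}+e^{\beta\xi'}+Z)^2}=\int_0^\infty re^{-rZ}\,e^{\beta\xi-re^{\beta\xi}}\,e^{\beta\xi'-re^{\beta\xi'}}\,dr.$$
Hence the product of two gates is a positive semidefinite kernel in the two scores.

### A.2 Planting selected scores

Assume Assumption 1, and set
$$c_0=\frac1{4R},\qquad \mu=N^{-c_0/8},\qquad \eta=\frac{c_0}{200},\qquad t=(1-\eta)\sqrt{2\ell}.$$
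Call $j$ a *neighbor* of $e$ if $|w_e\cdot w_j|>\mu$. Since $|Ww_e|\le R$, each index has at most $R^2\mu^{-2}$ neighbors, including itself. Both the mass and the density of $\gamma$ on $[t-1,\infty)$ are at most $N^{-1+3\eta}$.

**Lemma A.1 (Extreme scores).**

*(a) The event $\{t_k(x)<t\}$ has negligible probability.*

*(b) For $e\ne j$, $\mathbb P(s_e,s_j\ge t-1)\le N^{-1-c_0}$. If $i$ is a neighbor of neither, then $\mathbb P(s_e,s_j,s_i\ge t)\le N^{-2-c_0}$.*

*(c) Uniformly in $e$, $\mathbb E\pi_e^2\ge N^{-1-o(1)}$.*

*Proof.* (a) Let $\chi(s)=\min\{1,(s-t)_+\}$. The function $|\chi(Wx)|$ is $R$-Lipschitz, with second moment at least $N\bar\Phi(t+1)\ge N^\eta$. By concentration, it is below $\sqrt k$ with probability at most $\exp(-cN^\eta)$.

(b) Put $a=2/(2-1/R)\ge1+2c_0$. The variable $a(s_e+s_j)/2$ has variance at most $a$, so the first probability is at most $\exp(-a(t-1)^2/2)$. Adding $s_i$ gives variance at most $a+1+O(\mu)$ and threshold $(a+1)t$. The Gaussian tail bound and the choice of $\eta$ give both claims.

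(c) For small $\eta'>0$, let $t'=(1+\eta')\sqrt{2\ell}$. Then $\mathbb P(s_e>t')=N^{-(1+\eta')^2-o(1)}$. Splitting the other indices into neighbors and non-neighbors gives
$$\sum_{j\ne e}\mathbb P(s_e,s_j>t')\le R^2\mu^{-2}N^{-1-c_0}+Ne^{-t'^2/(1+\mu)}=o\big(\mathbb P(s_e>t')\big).$$
When $s_e$ is the largest score, $\pi_e\ge1/k$. Since $\eta'$ is arbitrarily small, the claim follows. ∎

Call a function $y$ *$\nu$-regular* if there is a function $\Lambda$ with $\|\Lambda\|_{3\ell}\lesssim\nu$ such that
$$|y(x+z)|+\|\nabla y(x+z)\|+\Big(\sum_j|y(x+z+\theta_jw_j)-y(x+z)|^2\Big)^{1/2}\le\Lambda(x)\tag{8}$$
for all $x$, all $|z|\le\ell^2$, and all $|\theta_j|\le\ell^2$. The last term says that $y$ barely responds to a typical partner.

**Lemma A.2 (Neural experts are regular).** *Under Assumption 2, $u_e$ is $\nu_e$-regular with $\nu_e=|\mathbb Eu_e|+|\Delta_e|$. Moreover,*
$$\frac1N\sum_e\nu_e^2\le N^{o(1)}\big(D(u)+\|\Delta\|_N^2\big).$$

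*Proof.* **Step 1: Regularity.** Drop the index $e$. With $h=Ax+b$ and $\dot h=\Delta_Ax+\Delta_b$,
$$u=\Delta_B\phi(h)+B\big(\phi'(h)\circ\dot h\big)+\Delta_{b'}.$$
Differentiating gives $\|\nabla u\|_F\le C(|\Delta|+|\Delta_Ax|)$. By (F1),
$$\|u-\mathbb Eu\|_p\le Cp|\Delta|.\tag{9}$$

Let $V=AW^\top$, with columns $V_j$, so that $\|V\|\le R^2$. Taylor's theorem gives
$$\phi(h_i+\theta_jV_{ij})-\phi(h_i)=\phi'(h_i)V_{ij}\theta_j+O(\theta_j^2V_{ij}^2).$$
The matrix $(V_{ij}^2)$ has row and column sums at most $R^4$. The matrix of these differences therefore has spectral norm $\lesssim1$. Multiplying it by $\Delta_B$ gives Frobenius norm $\lesssim|\Delta|$.

Under the same shift, $\phi'(h)\circ\dot h$ changes by
$$\theta_j\,\phi'(h+\theta_jV_j)\circ\Delta_Aw_j+\big(\phi'(h+\theta_jV_j)-\phi'(h)\big)\circ\dot h.$$
The sum over $j$ of its squared norm is $\lesssim|\Delta|^2+|\dot h|^2$. Applying these bounds at $x+z$ proves Eq. (8) with $\Lambda=C\ell^C(|u(x)|+|\Delta|+|\Delta_Ax|)$.

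**Step 2: The mean.** By Eq. (9), (F3), and Lemma A.1(c), we have $\mathbb E\pi_e^2|u_e-\mathbb Eu_e|^2\lesssim|\Delta_e|^2\,\mathbb E\pi_e^2$. Hence
$$|\mathbb Eu_e|^2\lesssim\frac{\mathbb E\pi_e^2|u_e|^2}{\mathbb E\pi_e^2}+|\Delta_e|^2.$$
Apply Lemma A.1(c) again and sum over $e$. ∎

We now state the main estimate. Let $m\in\{2,3\}$ with $m\le k$, and write $\mathbf e=(e_1,\dots,e_m)$. Fix positions $i,j,h\in\{1,\dots,m\}$, not necessarily distinct, and a trilinear form $J$ of norm at most one. Set
$$\Psi_{\mathbf e}(x_1,\dots,x_m)=J\big(y^1_{e_i}(x_i),\,y^2_{e_j}(x_j),\,y^3_{e_h}(x_h)\big).$$
For $a=1,2$, assume that $y^a_e$ is $\nu^a_e$-regular with $\sum_e(\nu^a_e)^2\le N$. Assume that each $y^3_e$ has $L^2$ norm at most $2$ and Lipschitz constant $O(N^{-1/R})$.

Let $\psi$ be a fixed polynomial in the $k$ gates, symmetric in the last $k-m$. The gates of $\mathbf e$ are listed first. Define
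$$K(\xi,x)=\mathbf 1\{\min_a\xi_a>t_{k-m+1}(x)\}\;\psi\big(\operatorname{softmax}\beta(\xi_1,\dots,\xi_m,t_1(x),\dots,t_{k-m}(x))\big).$$

**Lemma A.3 (Planting).** *Under these hypotheses,*
$$\sum_{\mathbf e\text{ distinct}}\mathbb E\big[\mathbf 1\{\mathbf e\subset S\}\,\psi\,\Psi_{\mathbf e}(x,\dots,x)\big]=\sum_{\mathbf e\in[N]^m}\mathbb E\!\int K\,\Psi_{\mathbf e}(x^{e_1,\xi_1},\dots,x^{e_m,\xi_m})\,d\gamma^m(\xi)+O(N^{-c}).$$
*On the right, restricting to $\xi\in[t,\ell]^m$ and $\max_e|s_e|\le\ell$ has a negligible effect.*

*Proof.* **Step 1: Truncation and summation.** When $\xi_a\sim\gamma$, each $x^{e,\xi_a}$ is standard Gaussian. By Hölder's inequality, events of negligible probability contribute negligibly to either side. We may therefore assume that $t_k(x)\ge t$, that $\max_e|s_e|\le\ell$, and that the scores of the tuple lie in $[t,\ell]$.

Let $\Lambda^1_e,\Lambda^2_e$ be the envelopes from Eq. (8), and put $\Lambda^3_e=1+|y^3_e(x)|$. They bound the three factors at all shifted inputs used below. By (F3), a set of measure $p_{\mathbf e}$ contributes $\lesssim(p_{\mathbf e}+N^{-10})\nu^1_{e_i}\nu^2_{e_j}$.

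We use the following summation rule. If the sum of $p_{\mathbf e}$ over tuples with any one prescribed entry is $\lesssim N^{-1-c}$, the total contribution is $\lesssim N^{-c}$. This follows from $2\nu^1\nu^2\le(\nu^1)^2+(\nu^2)^2$.

**Step 2: Tuples with close entries.** Call two indices *close* if they have a common neighbor. Each index is close to at most $R^4\mu^{-4}$ indices.

On the left, prescribe an entry $e$. By Lemma A.1(b) and $|S|=k$, the tuples in which $e$ is close to another entry have total probability $O(\mu^{-4}N^{-1-c_0})$. Those in which only the other two entries are close have total probability $O(N\mu^{-4}N^{-2-c_0})$. On the right, the corresponding measure is $O(\mu^{-4}N^{m-2}N^{-m+9\eta})$. The summation rule removes all these tuples.

**Step 3: Conditioning the remaining tuples.** Their Gram matrix is $I+O(\mu)$. Given that their scores equal $\xi$, the input has the law of
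$$x'=x+\sum_a\theta_aw_{e_a},$$
where $\theta$ is the inverse Gram matrix applied to $(\xi_a-s_{e_a})_a$. After integration over $\xi$, the vector $x'$ is standard Gaussian, so the truncation of Step 1 applies here too. Then $\theta_a=\xi_a-s_{e_a}+O(\mu\ell)$, and the density of $\xi$ is $1+O(\mu\ell^2)$ times that of $\gamma^m$.

Discard the following sets of $(x,\xi)$.

1. Some neighbor of an entry has score at least $t-1$ at $x$. The measure is $O(\mu^{-2}N^{-m-1+12\eta})$.
2. Some neighbor of $e_a$, other than $e_a$, has score at least $t-1$ at $x^{e_a,\xi_a}$. By Lemma A.1(b), the measure is $O(\mu^{-2}N^{-m-c_0+6\eta})$.
3. Some $\xi_a$ is within $C\mu\ell$ of $t_{k-m+1}(x)$. The measure is $\lesssim\mu N^{-m+9\eta}$.

Each measure is $\lesssim N^{-m-c}$, so the summation rule applies.

No index is a neighbor of two entries. Off the discarded sets, every neighbor outside the tuple therefore has score below $t-1/2$ at $x'$. Every non-neighbor's score moves by $O(\mu\ell)$. The $k$ largest scores of $x'$ outside the tuple are thus $t_1(x),\dots,t_k(x)$, up to $O(\mu\ell)$.

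It follows that $\mathbf 1\{\mathbf e\subset S\}\psi$, evaluated at $x'$, equals $K(\xi,x)+O(\mu\ell)$. This replacement and the change of density cost $\lesssim\mu N^{9\eta}$ in total.

**Step 4: Removing the partners.** It remains to replace $x'$ by $x^{e_a,\xi_a}$ in each factor at position $a$. For $y^3$, the change is $\lesssim N^{-1/R}$.

For $y^1$ and $y^2$, first remove the $O(\mu\ell)$ corrections using the gradient bound. Then remove the shifts $(\xi_b-s_{e_b})w_{e_b}$ with $b\ne a$, one at a time. With the other labels fixed, Eq. (8) bounds the root mean square of each change over $e_b$ by $N^{-1/2}\Lambda$. By Cauchy–Schwarz, the sum of the changes over all tuples is
$$\lesssim N^m\big(\mu+N^{-1/2}+N^{-1/R}\big)\Big(\frac1N\sum_e(\Lambda^1_e)^2\Big)^{1/2}\Big(\frac1N\sum_e(\Lambda^2_e)^2\Big)^{1/2}\max_e\Lambda^3_e.$$
The product of the last three factors has expectation $\lesssim1$. Integration over $\xi$ contributes at most $N^{-m+9\eta}$, so the total is $O(N^{-c})$. ∎

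### A.3 Proof of Theorem 1

Apply Lemma A.3 with $m=2$, $\psi=\pi_1\pi_2$, $y^1=y^2=u$, $y^3=1$, and the inner product as $J$. The left side is $G-D$. By (F4), the sum on the right is $Q$.

By homogeneity, the error is $O(N^{-c})\,N^{-1}\sum_e\nu_e^2$. Lemma A.2 now gives Eq. (4). Equation (5) follows because $Q\ge0$ and $G-D$ is the cross-expert part of $H$. ∎

### A.4 Proof of Theorem 2

Here the scores are independent coordinates of $x$.

#### A.4.1 Below the threshold

**Step 1: An exact planting representation.** Let $\tau=t_{k+1}(x)$, attained at index $j_0$. List $S$ in random order as $e_1,\dots,e_k$, and put $\xi_i=s_{e_i}$. Form a background $x^{[0]}$ by replacing these $k$ scores with independent normal variables conditioned to lie below $\tau$.

Given the background, the labels are a uniform sample without replacement from $[N]\setminus\{j_0\}$. Independently of the labels, the $\xi_i$ are independent normal variables conditioned to exceed $\tau$.

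Let $\tilde u_e(\xi)$ be the value of $u_e$ at the background with score $e$ reset to $\xi$. Define $\widetilde G$ and $\widetilde D$ by replacing $u_{e_i}(x)$ with $\tilde u_{e_i}(\xi_i)$ in Eq. (2), and put
$$\mathcal E=\sum_i\mathbb E|u_{e_i}(x)-\tilde u_{e_i}(\xi_i)|^2.$$
Both $|\sqrt G-\sqrt{\widetilde G}|$ and $|\sqrt D-\sqrt{\widetilde D}|$ are at most $\sqrt{\mathcal E}$.

Let $\bar u$ be the average of $\tilde u_e$ over $e\ne j_0$. The average of $\langle\tilde u_e(\xi),\tilde u_j(\xi')\rangle$ over distinct labels is
$$\frac{N-1}{N-2}\langle\bar u(\xi),\bar u(\xi')\rangle-\frac1{N-2}\operatorname{avg}_e\langle\tilde u_e(\xi),\tilde u_e(\xi')\rangle.$$
Condition on the background and the other $k-2$ selected scores. By (F4), the first term then contributes nonnegatively. Cauchy–Schwarz on the second term gives
$$\widetilde G\ge\Big(1-\frac{k-1}{N-2}\Big)\widetilde D.$$
It therefore suffices to prove $\mathcal E\le N^{-c}D$.

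**Step 2: Restoring one partner at a time.** Let $x^{[m]}$ be the background with the first $m$ selected scores restored. Given $\tau$, it is a Gaussian vector conditioned on $t_{m+1}=\tau$. Comparing the densities of the order statistics, its density relative to the Gaussian law is
$$\frac{\binom{N-1}{k}}{\binom{N-1}{m}}\left(\frac{\bar\Phi(t_{m+1})}{\Phi(t_{m+1})}\right)^{k-m}\le C\omega,\qquad \omega=\left(1+\frac{N\bar\Phi(t_{k+1})}{\Phi(t_{k+1})}\right)^k.$$

The inputs $x^{[m+1]}$ and $x^{[m]}$ differ only in coordinate $j=e_{m+1}$. The difference of $u_{e_1}$ at these inputs therefore equals the difference of $L_ju_{e_1}$. At $x^{[m+1]}$, both $e_1$ and $j$ are selected. Given $x^{[m]}$ and its labels, $j$ is uniform over $N-1-m$ indices. Telescoping gives
$$\mathcal E\le C\sum_{e\ne j}\mathbb E\Big[\omega\Big(\mathbf 1\{e,j\in S\}+\frac{\mathbf 1\{e\in S\}}N\Big)|L_ju_e|^2\Big].\tag{10}$$

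**Step 3: Hypercontractivity.** Choose $p\in(2,1/\alpha)$ and put $p'=p/(p-2)$. Then
$$(p-1)^dN^{-1/p'}\le N^{(p-2)(\alpha-1/p)}=:N^{-c_1},\qquad c_1>0.\tag{11}$$

Condition on $s_e=\sigma$, and let $m_e(\sigma)=\mathbb E[|u_e|^2\mid\sigma]$. On $\{e\in S\}$, the value $t_{k+1}$ is the $k$-th largest of the other $N-1$ scores. Applying $\bar\Phi$ to that order statistic gives a $\mathrm{Beta}(k,N-k)$ variable. The corresponding version of $\omega$ thus has bounded moments of every fixed order. Also,
$$\mathbb P(e\in S\mid\sigma)\le2^k\exp\big(-(N-1)\bar\Phi(\sigma)/2\big).$$

By Cauchy–Schwarz and symmetry in $j$, the weight multiplying $|L_ju_e|^2$ in Eq. (10) has conditional $L^{p'}$ norm at most $CN^{-1/p'}e^{-aN\bar\Phi(\sigma)}$, for a fixed $a>0$. Hölder's inequality, (F2), and Eq. (11) yield
$$\mathcal E\le Cd\,N^{-c_1}\sum_e\int m_e\,e^{-aN\bar\Phi}\,d\gamma.\tag{12}$$

**Step 4: A lower bound on $D$.** Define $t_0$ by $\bar\Phi(t_0)=1/(8N)$. For $j\ne e$, split $u_e$ into $L_ju_e$ and its average over $s_j$. Equation (11) and (F2) give
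$$\sum_{j\ne e}\mathbb E\big[|u_e|^2\mathbf 1\{s_j>t_0\}\mid\sigma\big]\le\Big(\frac14+2dN^{-c_1}\Big)m_e(\sigma)\le\frac12m_e(\sigma).$$
If $s_e$ is the only score above $t_0$, then $\pi_e\ge1/k$. Therefore
$$D\ge\frac1{2k^2}\sum_e\int_{t_0}^\infty m_e\,d\gamma.\tag{13}$$

**Step 5: Comparing the two integrals.** Each $m=m_e$ is a nonnegative polynomial of degree at most $2d\le\ell$, and $t_0^2=(2+o(1))\ell$. Fix a small $\delta>0$, and let $m_*$ be the maximum of $m$ on $I=[t_0,(1+\delta)t_0]$.

The Markov and Chebyshev polynomial inequalities (Borwein & Erdélyi, 1995) give
$$\sup_I|m'|\le\frac{2\ell^2m_*}{|I|},\qquad m\big((1-h)t_0\big)\le m_*\exp\big(2\ell\sqrt{h/\delta}\big)\quad(h\ge0).$$
The first bound implies $\int_{t_0}^\infty m\,d\gamma\ge m_*N^{-(1+\delta)^2-o(1)}$.

By the second bound, the range $0\le h\le\delta^3$ contributes at most $m_*N^{2\delta-(1-\delta^3)^2+o(1)}$ to the integral in Eq. (12). For $h>\delta^3$, we have $N\bar\Phi\ge N^{\delta^3}$. That range contributes at most $m_*\exp(O(\ell^2)-aN^{\delta^3})$. Consequently,
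$$\int m\,e^{-aN\bar\Phi}\,d\gamma\le N^{O(\delta)}\int_{t_0}^\infty m\,d\gamma.$$
For small enough $\delta$, Eqs. (12) and (13) give $\mathcal E\le N^{-c}D$.

Finally, take every $u_e$ equal to the same constant unit vector. Then $G=1$. Since $t_1-t_k\to0$ in probability, $D\to1/k$. Thus $\lambda_{\max}\to k$. ∎

#### A.4.2 Above the threshold

It suffices to use one output coordinate.

**Step 1: Polynomials that detect a high score.** Fix a small $\delta>0$. Put $t_*=\sqrt{2\ell}$ and $T=(1+\delta)t_*$, and define
$$q(s)=e^{Ts/2-T^2/4},\qquad r(s)=q(s)e^{-\beta(s-T)}.$$
Then $q^2\gamma=\mathcal N(T,1)$ and $\|r\|_2=O(1)$.

The squared normalized Hermite coefficients of $q$ form a Poisson distribution with mean $T^2/4$. Its truncation $q_N$ at degree $\lceil(1+\delta)T^2/4\rceil$ therefore satisfies $\|q-q_N\|_2\le N^{-c}$.

Let $r_N$ be the Taylor polynomial of $r$ at $T$ of degree $d'=\lceil20\delta\ell\rceil$. We claim that for $e\ne j$,
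$$\mathbb E\big[\mathbf 1\{e\in S\}\,|r(s_e)q(s_j)-r_N(s_e)q_N(s_j)|^2\big]\le N^{-c}.\tag{14}$$

Only the term $(r-r_N)q_N$ remains to be bounded. Write $s_e=T+h$. Then $r(s_e)=r(T)e^{(T/2-\beta)h}$ and $r(T)^2\gamma(ds_e)=e^{-Th}\gamma(dh)$. There are three ranges.

- For $h>2\delta t_*$, we have $0\le r-r_N\le r$. The contribution is $O(\bar\Phi(2\delta t_*))$.
- For $|h|\le2\delta t_*$, use $\sum_{i>d'}|z|^i/i!\le2^{-d'}e^{2|z|}$. The contribution is $O(4^{-d'}e^{6\delta Tt_*})=O(4^{-d'}N^{24\delta})=O(N^{-\delta})$.
- For $h<-2\delta t_*$, selection requires fewer than $k$ of the other $N-2$ scores to exceed $(1-\delta)t_*$. This event is independent of $s_e,s_j$ and has probability at most $\exp(-N^c)$. Since $\|r-r_N\|_2\le N^C$, the contribution is negligible.

This proves Eq. (14).

**Step 2: Reduction to a triangle.** For an antisymmetric matrix $\Omega$ with zero row sums, define
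$$u^\Omega_e=r_N(s_e)\sum_j\Omega_{ej}\,q_N(s_j).$$
Its degree is $(1/2+O(\delta))\ell$, which is at most $d$ for small $\delta$.

These matrices form the second exterior power of the standard representation of the symmetric group. It is irreducible and has dimension $\binom{N-1}{2}$ (Fulton & Harris, 1991, Proposition 3.12). Both $G(u^\Omega)$ and $D(u^\Omega)$ are invariant under relabeling the experts, so each is a multiple of $\|\Omega\|_F^2$.

It therefore suffices to treat the triangle $\Omega_{12}=\Omega_{23}=\Omega_{31}=1$, with all entries outside this antisymmetric pattern zero. By Eq. (14), we may use $r,q$ in place of $r_N,q_N$. This changes $\sqrt G$ and $\sqrt D$ by $O(N^{-c})$.

**Step 3: Cancellation.** The output change is a sum of three terms of the form
$$q(s_e)q(s_j)\big(\pi_ee^{-\beta(s_e-T)}-\pi_je^{-\beta(s_j-T)}\big).$$
The bracket vanishes whenever both experts are selected.

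Under the Gaussian law tilted by $q(s_e)^2q(s_j)^2$, the two scores are independent $\mathcal N(T,1)$ variables. With probability $1-O(N^{-c})$, both exceed $(1+\delta/2)t_*$ and all other scores lie below that level. The bracket has bounded fourth moment under this law. Cauchy–Schwarz gives $G\le N^{-c}$.

For $D$, use the tilt of the pair $(1,2)$. With probability bounded below, both scores are within $1$ of $T$ and all others are below $(1+\delta/2)t_*$. There, $\pi_1\ge e^{-2\beta}/k$ and $q(s_3)\le q(s_2)/2$. Hence
$$D\ge\mathbb E\,\pi_1^2\,r(s_1)^2\big(q(s_2)-q(s_3)\big)^2\ge c.$$
The map $\Omega\mapsto u^\Omega$ is therefore injective, and $G\le N^{-c}D$ on its image. ∎

### A.5 Proof of Theorem 3

**Step 1: Splitting the router response.** Put $a_e=Mv_e\cdot x$, which is $M|v_e|$-regular. Write $\nu_a=M\|v\|_N$ and $\nu_u^2=N^{-1}\sum_e\nu_e^2$, with $\nu_e$ as in Lemma A.2.

Since the gates sum to one, $F_0$ cancels from the router response. The output change is $P+X-Y$, where
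$$P=\sum_e\pi_eu_e,\qquad X=\sum_j\pi_j(1-\pi_j)a_j\widehat F_j,\qquad Y=\sum_{i\ne j}\pi_i\pi_ja_j\widehat F_i.$$

**Step 2: Two small pooled responses.** By Eq. (6),
$$\sum_ea_e(x^{e,\xi})=-M\sum_e(v_e\cdot w_e)s_e.$$
Its $L^2$ norm is at most $R\sqrt N\,\nu_a$.

Each $\widehat F_e$ has Lipschitz constant $O(N^{-1/R})$. Assumption 3 also gives $\mathbb E|\sum_e\widehat F_e|^2\le N+N^{2-1/R}$. Uniformly for $|\xi|\le\ell$, it follows that
$$\Big\|\sum_e\widehat F_e(x^{e,\xi})\Big\|_2\lesssim N^{1-1/(2R)}.$$

On the right side of Lemma A.3, the sums over the labels at different positions separate. After normalization and truncation, each such sum has $L^4$ norm $\lesssim N$. The range of each $\xi_a$ has mass at most $N^{-1+3\eta}$. Hence the right side is $O(N^{-c})$ whenever some position carries only the factor $a$ or only the factor $\widehat F$.

The terms of $\langle P,Y\rangle$ are $\pi_e\pi_i\pi_ja_j\langle u_e,\widehat F_i\rangle$ with $i\ne j$. If $e=i$, position $j$ carries only $a$. If $e\ne i$, position $i$ carries only $\widehat F$. Therefore
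$$|\mathbb E\langle P,Y\rangle|\le N^{-c}\nu_u\nu_a.\tag{15}$$

**Step 3: Comparing $X$ and $Y$.** By (F1) and Assumption 3,
$$\Big\|\max_{e,j}\big|\langle\widehat F_e,\widehat F_j\rangle-\mathbf 1\{e=j\}\big|\Big\|_{3\ell}\lesssim N^{-1/R}.$$
Lemma A.1(a) gives $\mathbb P(e\in S)\le2N^{-1+3\eta}$. By (F3), we may replace the Gram matrix of the $\widehat F_e$ by the identity in $\mathbb E|X|^2$, $\mathbb E|Y|^2$, and $\mathbb E\langle X,Y\rangle$. The cost is $O(N^{-c}\nu_a^2)$.

Step 2 then removes all terms $a_ia_j$ with $i\ne j$, at the same cost. Up to this error,
$$\mathbb E\langle X,Y\rangle=0,\qquad \mathbb E|X|^2=\mathbb E\sum_j\pi_j^2a_j^2(1-\pi_j)^2,\qquad \mathbb E|Y|^2=\mathbb E\sum_j\pi_j^2a_j^2\sum_{i\ne j}\pi_i^2.$$
For $j\in S$, Cauchy–Schwarz gives $(1-\pi_j)^2\le(k-1)\sum_{i\ne j}\pi_i^2$. Thus
$$G(0,v)=\mathbb E|X-Y|^2\le k\,\mathbb E|Y|^2+O(N^{-c}\nu_a^2).$$

On the other hand, $G(u,v)\ge\mathbb E|Y|^2-2\,\mathbb E\langle P+X,Y\rangle$. Equation (15) and Lemma A.2 now give Eq. (7). ∎

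### A.6 Proof of Corollary 4

(a) The error in Theorem 1 is at most $\lambda^2(D+\|\Delta\|_N^2)\le\lambda D_\lambda$. Together with $G\le kD$, this proves the two inequalities.

The normalized matrix has identity diagonal blocks, so its eigenvalues average to one. Subtract $1-\lambda$ from each eigenvalue and apply Markov's inequality to obtain the stated fraction.

(b) Apply Theorem 3 to $(\Delta,\theta v)$ for every real $\theta$. The resulting quadratic in $\theta$ is nonnegative. Its discriminant bounds the square of the expert–router cross term by
$$\big(G(u)+\lambda D_\lambda\big)\Big(\big(1-\tfrac1k\big)G(0,v)+\lambda^2M^2\|v\|_N^2\Big).$$
By part (a), this is at most $(1-1/k+o(1))\,G_\lambda(u,0)\,G_\lambda(0,v)$. The coupling $\rho$ therefore satisfies $\rho^2\le1-1/k+o(1)$.

Combining this with part (a), the condition number is at most
$$\frac{k}{1-\lambda}\cdot\frac{1+\rho}{1-\rho}\le k^2\Big(1+\sqrt{1-1/k}\Big)^2+o(1)<4k^2.$$

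(c) The forms $P$ and $D$ agree on a subspace of codimension less than $\binom{N-1}{2}$. This subspace contains a nonzero slow direction from Theorem 2(b).

It also contains a nonzero direction supported on one expert, because the quadratic polynomials alone have larger dimension. The ratio $G/P$ is polynomially small on the first direction and equals one on the second. ∎
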